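\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}

\title{Optimal rates for splitting methods with arbitrary subproblems in nonsmooth nonconvex optimization with nonlinear equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonsmooth nonconvex problems whose two blocks of variables are coupled by nonlinear equality constraints. Methods such as ADMM solve one subproblem per block and then exchange information. We determine how many exchanges are needed to reach an $\epsilon$-KKT point when the subproblems are unrestricted: each block may perform any computation on its own data, including global optimization, and may send any message of polynomial length. In general the answer is $\Theta(\epsilon^{-4})$, and it is $\Theta(\epsilon^{-3})$ under a regularity condition that bounds the multipliers. If the nonsmooth terms and the second block are convex, these rates become $\Theta(\epsilon^{-7/2})$ and $\Theta(\epsilon^{-5/2})$. With a smooth unconstrained second block, $\Omega(\epsilon^{-2})$ exchanges are still necessary. Hence neither Gauss--Newton models nor any stronger subproblems can improve on the worst-case order of elementary penalty schemes. The proof hides a pointer chasing problem in the intersection of two convex sets, so that every approximate KKT point reveals its solution.
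\end{abstract}

\section{Introduction}

Nonlinear model predictive control, estimation and structured matrix factorization all lead to problems with two coupled blocks of variables \cite{EN,CHT}:
\begin{equation}\label{P}
\min_{x\in\R^n,\;y\in\Y\subseteq\R^p}\ f(x)+g(x)+h(y)\qquad\text{s.t.}\qquad F(x)+Gy=0.
\end{equation}
Here $f$, $h$ and $F:\R^n\to\R^m$ are continuously differentiable, $g$ is proper and lower semicontinuous, $\Y$ is closed and $G$ has full row rank. The alternating direction method of multipliers (ADMM) and its relatives treat the blocks separately. One step uses $(f,g,F)$, the other uses $(h,\Y,G)$, and the vectors $F(x)$ and $Gy$ are passed between them.

Much of the design effort goes into the subproblems. El Bourkhissi and Necoara \cite{EN} replace the proximal gradient step of \cite{CHT} by a Gauss--Newton subproblem, and observe that their inexact linearized ADMM (iL-ADMM) takes far fewer iterations. This raises the question of how far better subproblems can go. If each block could be optimized globally, with any model and at no cost, how many iterations would still be required?

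\medskip\noindent\textit{Related work.}
An $O(\epsilon^{-2})$ bound for iL-ADMM is given in \cite{EN}, assuming bounded iterates and a Lipschitz condition on the normal cones of $\Y$, which holds when $\Y=\R^p$. The bound that \cite{EN} extracts from the analysis of Hallak and Teboulle \cite{HT}, who allow a lower semicontinuous second block, is $O(\epsilon^{-4})$. Zhang, Marumo, Pong and Takeda \cite{ZMPT} obtain $O(\epsilon^{-3})$ for two nonconvex proximal terms when one is Lipschitz, and $\tilde O(\epsilon^{-4})$ under weaker assumptions. When the nonsmooth terms are convex, accelerated penalty methods give $O(\epsilon^{-3})$ for linear constraints \cite{KMM} and $\tilde O(\epsilon^{-5/2})$ for convex constraints under Slater's condition \cite{LMX}. Lin, Yang, Chen and Ma \cite{LYCM} recently proved an $O(\epsilon^{-2})$ bound for ADMM with two prox-regular blocks under subtransversality, with a constant that depends on the instance.

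Lower bounds for nonconvex problems are known in derivative oracle models and for structured classes of algorithms. They cover unconstrained problems \cite{CDHS}, affine constraints \cite{LLX}, minimax problems \cite{ZYGKH,WGY}, networks \cite{SH} and Gauss--Newton methods for nonlinear systems \cite{YG}. These arguments limit what a method can learn about the data in one step, so they do not apply once a block is solved by an arbitrary procedure. The natural setting for our question is communication complexity, which was brought into convex optimization by Tsitsiklis and Luo \cite{TL}. For convex problems, Arjevani and Shamir \cite{AS} bound the number of rounds under a span-type restriction on the iterates. For discrete local search, Babichenko, Dobzinski and Nisan \cite{BDN} bound the total number of bits. To our knowledge, no lower bound on the number of rounds was available for \eqref{P} with unrestricted subproblems.

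\medskip\noindent\textit{Contributions.}
We model a splitting method by two agents, one per block. Each has complete knowledge of its own block and unlimited computing power.

\smallskip\noindent\textbf{(i)} We prove a lower bound on the number of rounds of every randomized splitting method (Theorem \ref{thm:lower}). It is explicit in the problem constants, and it holds even if each message contains polynomially many vectors.

\smallskip\noindent\textbf{(ii)} We show that two elementary penalty schemes attain this bound (Theorem \ref{thm:upper}). The resulting rates, which have no logarithmic gaps, are listed in Table \ref{tab}.

\smallskip\noindent\textbf{(iii)} For a smooth unconstrained second block, we show that the order $\epsilon^{-2}$ of iL-ADMM is optimal among all splitting methods (Corollary \ref{cor:smooth}).

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
&\multicolumn{2}{c}{$g,h,\Y$ convex (Assumption \ref{A3})}&general $g,h,\Y$\\
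&$F$ affine&$F$ nonlinear&\\
\midrule
regular first block (Assumption \ref{A2})&$\Theta(\epsilon^{-5/2})$&$\Theta(\epsilon^{-5/2})$&$\Theta(\epsilon^{-3})$\\
no regularity&$\Theta(\epsilon^{-3})$&$\Theta(\epsilon^{-7/2})$&$\Theta(\epsilon^{-4})$\\
\bottomrule
\end{tabular}
\caption{Rounds needed by the best splitting method to find an $\epsilon$-KKT point of \eqref{P}.}\label{tab}
\end{table}

The lower bound has to overcome two difficulties. First, nothing in a block can be hidden from its owner, so the solution must be unknown to each agent separately. Second, the feasibility tolerance lets the two blocks differ by a distance that may span a great many steps of the hard instance, and this freedom must not create spurious KKT points.

We borrow several ideas. Chains of smooth gates come from \cite{CDHS}. Placing a convex chain between consecutive nonconvex links follows \cite{SH,ZYGKH}, and alternating the ownership of its links follows \cite{AS}. We also use pointer chasing \cite{NW} and nearly orthogonal vectors \cite{JL}. The new parts are the objective of Section \ref{sec:obj}, whose descent directions lie in the intersection of two private subspaces, and the reduction of Section \ref{sec:dim}, which preserves convexity, smoothness and the absence of spurious KKT points. The upper bounds use standard arguments.

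Section \ref{sec:pre} defines the problem classes and the model. Section \ref{sec:hard} builds the hard problems, and Section \ref{sec:main} derives the complexity bounds.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\Pi_C$ for the projection onto a closed convex set $C$. The symbols $\partial g$ and $N_\Y$ denote the limiting subdifferential and normal cone \cite{RW}. From now on, $O(\cdot)$ hides absolute constants only.

\begin{definition}[$(\epsilon,\delta)$-KKT points]
A pair $(x,y)\in\operatorname{dom}g\times\Y$ is an $(\epsilon,\delta)$-KKT point of \eqref{P} if $\|F(x)+Gy\|\le\delta$ and, for some $\lambda\in\R^m$,
\[
\dist\big(-\nabla f(x)-\nabla F(x)^T\lambda,\ \partial g(x)\big)\le\epsilon,\qquad
\dist\big(-\nabla h(y)-G^T\lambda,\ N_\Y(y)\big)\le\epsilon .
\]
\end{definition}

For $\delta=\epsilon$ this is the $\epsilon$-KKT point of \cite{EN}. The first assumption below is always in force, and the other two are optional.

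\begin{assumption}\label{A1}
We have $\|G\|\le1$, and a feasible point $(x_0,y_0)$ is given with
\[
(f+g)(x_0)+h(y_0)-\inf(f+g)-\inf\nolimits_\Y h\le\Delta .
\]
The functions $f+g+\|F\|^2$ on $\R^n$ and $h+\|G\cdot\|^2$ on $\Y$ have bounded sublevel sets.
\end{assumption}

\begin{assumption}\label{A2}
The function $f+g$ is $M$-Lipschitz, and $\|\nabla F(x)^T\lambda\|\ge\|\lambda\|/2$ for all $x,\lambda$.
\end{assumption}

\begin{assumption}\label{A3}
The functions $g,h$ and the set $\Y$ are convex, $\|\nabla F\|\le2$, and $\nabla f$, $\nabla F$ are Lipschitz with constants $L_f$, $L_F$, not both zero.
\end{assumption}

We set $M=\infty$ if Assumption \ref{A2} is not imposed, and $L_f=\infty$, $L_F=0$ if Assumption \ref{A3} is not imposed. Let $\mathcal P$ be the resulting class of problems. Its complexity will be expressed through
\begin{equation}\label{T}
\rho=\min\Big\{\frac M\delta,\frac\Delta{\delta^2}\Big\},\qquad
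L=\min\{\rho,\ L_f+\rho\delta L_F\},\qquad
T=\frac{\sqrt{\rho L}\,\Delta}{\epsilon^2}.
\end{equation}

\begin{definition}[Splitting method]\label{def:split}
Agent 1 knows $(f,g,F)$ and agent 2 knows $(h,\Y,G)$. Both know $(x_0,y_0)$, the tolerances and the constants of the class, and they share a random seed. In each round, each agent sends the other a string of $S$ bits. This string is an arbitrary function of its data, the seed and the earlier messages. After a fixed number of rounds, agent 1 outputs $x$ and agent 2 outputs $y$. The method \emph{solves} a problem if $(x,y)$ is an $(\epsilon,\delta)$-KKT point with probability at least $1/2$.
\end{definition}

Local computations are exact and free. Some limit on the messages is necessary, since one real number could encode a whole block. The definition covers every ADMM variant that exchanges vectors in finite precision, whatever its subproblems, metrics, momentum and parameter rules. One iteration of iL-ADMM takes two rounds.

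\section{A hard family of problems}\label{sec:hard}

Fix integers $1\le J\le W$ and $Q\ge2$, and an even integer $k\ge2$. Put
\[
N=kJW,\qquad D=k(J+1)W\le2N .
\]
Our problems have $J$ stages. Each stage advances through $W$ nonconvex links, and crossing a link involves $k$ linear equations held alternately by the two agents. We first work in a space of exponential dimension.

\subsection{Two private subspaces}

A \emph{node} is a word $v$ over $\{1,\dots,Q\}$ of length $|v|\le D$. It is a \emph{station} if $k$ divides $|v|$, and a \emph{key} if $|v|=jkW$ for some $1\le j\le J$. Agent 1 holds a map $A_1$ that assigns a letter to each node of even length less than $D$. Agent 2 holds a map $A_2$ that does the same for odd lengths. Let $v^+$ be $v$ followed by its assigned letter. The \emph{path} consists of the empty word $\pi_0$ and the nodes $\pi_{i+1}=\pi_i^+$.

Call $v$ \emph{$i$-consistent} if $v$ begins with $u^+$ whenever $u$ is a proper prefix of $v$ in the domain of $A_i$. A node is on the path exactly when it is consistent for both agents.

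We introduce a coordinate $q_v$ for each node with $|v|<D$, a coordinate $z_v$ for each nonempty station, and a coordinate $c_v$ for each key. Points of the resulting Euclidean space $\R^I$ are written
\[
t=\big(r,\sqrt{JW}\,c\big),\qquad r=(q,z).
\]
At a station put $\mathrm{out}_v=q_v/\sqrt k$ and $\mathrm{in}_v=z_v/\sqrt k$. At any other node put $\mathrm{out}_v=\mathrm{in}_v=q_v$. The subspace $V_i$ is defined by two requirements:
\begin{itemize}
\item all coordinates at nodes that are not $i$-consistent vanish;
\item $\mathrm{out}_v=\mathrm{in}_{v^+}$ for every $i$-consistent $v$ in the domain of $A_i$.
\end{itemize}
Thus $V_i$ depends only on $A_i$. For $1\le l\le(J+1)W$, let $e^l$ be the vector whose nonzero coordinates are
\[
q_{\pi_{(l-1)k}}=1,\qquad q_{\pi_i}=k^{-1/2}\quad\text{for }(l-1)k<i<lk,\qquad z_{\pi_{lk}}=1 .
\]
These vectors have disjoint supports, and $\|e^l\|^2<3$. Let $V_*$ be spanned by them and by the coordinate vectors of the $c_v$ with $v$ on the path. Then $V_*\subseteq V_1\cap V_2$, and
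\begin{equation}\label{Vstar}
\|r\|^2\le3\|z\|^2,\qquad\|t\|_1\le\sqrt{6N}\,\|t\|\qquad\text{for all }t\in V_* .
\end{equation}

\begin{lemma}[Angle between the subspaces]\label{lem:angle}
If $t_1\in V_1$ and $t_2\in V_2$, then $\dist(t_2,V_*)\le2k\|t_1-t_2\|$.
\end{lemma}

\begin{proof}
A coordinate off the path vanishes in $t_1$ or in $t_2$, so its size in $t_2$ is at most its size in $t_1-t_2$. The coordinates $c_v$ on the path are free in $V_*$. The remaining coordinates are partitioned by the supports of the $e^l$.

On one support, list the coordinates of $t_1$ as $a_0,\dots,a_k$ and those of $t_2$ as $b_0,\dots,b_k$. We have $a_0=\sqrt k\,a_1$ and $b_k=\sqrt k\,b_{k-1}$. For $0<i<k-1$, we have $b_i=b_{i+1}$ if $i$ is odd and $a_i=a_{i+1}$ if $i$ is even. Hence $|b_i-a_1|\le\sum_{j=1}^{k-1}|a_j-b_j|\le\sqrt k\|a-b\|$ for $0<i<k$, and $|b_k-a_0|\le k\|a-b\|$. This gives $\|b-a_0e^l\|^2\le4k^2\|a-b\|^2$. Summing over all coordinates proves the claim.
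\end{proof}

\subsection{A public objective}\label{sec:obj}

Let $\sigma$ be the $C^1$ step function with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'(s)=4\min\{s,1-s\}$ on $[0,1]$. Then $0\le\sigma'\le2$, and $\sigma'\ge1$ on $[1/4,3/4]$. Define
\[
\omega(s)=32\,\sigma\Big(\frac{s+3}8\Big),\qquad
\gamma(a,b)=8\int_{-\infty}^{a+b-2}\sigma(s)\,ds-8\int_{-\infty}^{-b-1}\sigma(s)\,ds .
\]
Both functions are nondecreasing in each argument, and $\gamma$ and $\nabla\gamma$ vanish on $[-1,1]^2$. Moreover,
\begin{equation}\label{gates}
\partial_b\gamma(a,b)\ge8\quad\text{for }a\ge5\text{ and all }b,\qquad\quad
s-\omega'(s)\le-1\quad\text{for }s\le3 .
\end{equation}
For the first inequality, use the first integral if $b\ge-2$ and the second if $b\le-2$. For the second, note that $\omega'\ge4$ on $[-1,3]$. The first inequality holds for \emph{all} $b$, so an open gate cannot be switched off by violating the constraints.

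For $1\le j\le J$ let $B_j$ be the following sum over stations:
\[
B_j=\sum_{(j-1)kW\le|v|<(j+1)kW}\gamma(a_{j,v},q_v)\ +\sum_{jkW<|v|\le(j+1)kW}\sigma(z_v-1)\,\omega(c_{v[j]}).
\]
Here $v[j]$ is the prefix of $v$ of length $jkW$. We set $a_{j,v}=z_v$ if $|v|>(j-1)kW$. If $|v|=(j-1)kW$, we set $a_{j,v}=5\sigma(c_v-1)$ for $j>1$ and $a_{j,v}=5$ for $j=1$. With $\kappa_i=\sum_{|v|=ikW}\sigma(c_v-4)$, define
\[
\Phi_j(t)=\frac12\|z\|^2+\frac W2\|c\|^2-B_j-2\cdot10^6\,W\sum_{v\text{ key}}\sigma\Big(\frac{c_v-1}8\Big)-10^5\,W\Big(\kappa_j+\sum_{i<j}(1-\kappa_i)\Big),
\]
and
\[
\Phi=\max_{1\le j\le J}\Phi_j,\qquad
\Omega=\big\{t:\ \|r\|\le10^3\sqrt W,\ \ \|c\|\le4\cdot10^6\sqrt J\big\}.
\]
Neither $\Phi$ nor $\Omega$ depends on $A_1,A_2$. The last term of $\Phi_j$ makes the maximum select the first unfinished stage. Points of $\Omega$ have norm $O(J\sqrt W)$.

Call a station \emph{lit} at $t$ if it is empty or if one of its coordinates $q_v,z_v,c_v$ exceeds $1$ in absolute value. The terms of $B_j$ at unlit stations vanish, together with their gradients. Let $n_j$ be the number of lit stations that index terms of $B_j$. Since $\partial_a\gamma\le8$, $\partial_b\gamma\le16$, $\omega\le32$ and $\omega'\le8$, we have
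\begin{equation}\label{Bj}
\|\nabla_rB_j\|\le75\sqrt{n_j},\qquad\|\nabla_cB_j\|\le80n_j,\qquad|B_j|\le72n_j+18\sqrt{n_j}\,\|r\| .
\end{equation}

\begin{lemma}[Regularity of $\Phi$]\label{lem:reg}
There is an absolute constant $C_1\ge1$ such that, on $2\Omega$, the function $\Phi$ is $C_1\sqrt W$-Lipschitz and $\Phi+C_1\|\cdot\|^2$ is convex.
\end{lemma}

\begin{proof}
It suffices to treat each $\Phi_j$. On $2\Omega$ we have $n_j\le1+\|r\|^2+\|c\|^2=O(W)$, and only $O(J)$ keys have $c_v>1$. By \eqref{Bj}, $\|\nabla_r\Phi_j\|=O(\sqrt W)$ and $\|\nabla_c\Phi_j\|=O(W\sqrt J)$. Because $c$ is scaled by $\sqrt{JW}$, the gradient with respect to $t$ is $O(\sqrt W)$.

Next, differentiate twice along a segment with direction $\dot t$, which is possible almost everywhere. A term of the first sum in $B_j$ contributes $O(\dot q_v^2+\dot z_v^2+\dot c_v^2)$. A term of the second contributes $O(\dot z_v^2+\|\dot c\|^2)$, and only $O(W)$ of these terms are nonzero at any point. The rest of $\Phi_j$ contributes $O(\|\dot z\|^2+W\|\dot c\|^2)$. The total is $O(\|\dot r\|^2+W\|\dot c\|^2)=O(\|\dot t\|^2)$.
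\end{proof}

The next lemma shows that, until the last key has been found, there is a descent direction along which both agents are free to move. The directional derivative $\Phi'(t;d)$ is the maximum of $\langle\nabla\Phi_j(t),d\rangle$ over the active indices $j$.

\begin{lemma}[A common descent direction]\label{lem:descent}
Let $t^*\in V_*\cap\Omega$ and $\|t-t^*\|\le\sqrt W/2$. Then $|c_v|\le1/2$ for every key off the path. If $c_{\pi_N}\le7$, there is a unit vector $d\in V_*$ such that $\Phi'(t;d)\le-1$ and
\begin{equation}\label{adm}
w+d\in\Omega\qquad\text{for all }w\in\Omega\text{ with }\|w-t^*\|\le\sqrt W/2 .
\end{equation}
\end{lemma}

\begin{proof}
The point $t^*$ vanishes off the path and $\|c-c^*\|\le1/2$, which gives the first claim. For the same reason, at most $W/4$ stations off the path are lit. Hence $n_j\le2W+1+W/4\le4W$, and \eqref{Bj} gives, for all $j$,
\[
\|\nabla_r\Phi_j-(0,z)\|\le150\sqrt W,\qquad\|\nabla_c\Phi_j-Wc\|\le10^6\,W\sqrt J .
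\]

\emph{Case 1: $t^*\notin\frac12\Omega$.} If $\|r^*\|>500\sqrt W$, take $d=-(r^*,0)/\|r^*\|$. By \eqref{Vstar},
\[
\Phi'(t;d)\le-\|r^*\|/3+\sqrt W/2+150\sqrt W\le-1 .
\]
Otherwise $\|c^*\|>2\cdot10^6\sqrt J$, and we take $d=-(0,c^*)/\|c^*\|$. Since $J\le W$,
\[
\Phi'(t;d)\le-\frac W{\sqrt{JW}}\big(\|c^*\|-\tfrac12-10^6\sqrt J\big)\le-1 .
\]
For both choices, every $w$ in \eqref{adm} has $\langle w,d\rangle\le-1/2$. Adding $d$ therefore does not increase the norm of the block that it changes, and \eqref{adm} holds.

In the remaining cases $t^*\in\frac12\Omega$, so \eqref{adm} holds for every unit vector.

\emph{Case 2: a key $v$ on the path has $c_v\in[3,7]$.} For every $j$,
\[
\partial\Phi_j/\partial c_v\le W(7-2.5\cdot10^5+2\cdot10^5)\le-W .
\]
The unit vector $d$ along this coordinate has $\Phi'(t;d)\le-W/\sqrt{JW}\le-1$.

\emph{Case 3: every key on the path has $c_v<3$ or $c_v>7$.} Let $j$ be the first index with $c_{\pi_{jkW}}<3$, which exists because $c_{\pi_N}\le7$. All $\kappa_i$ lie in $\{0,1\}$. The last term of $\Phi_j$ is zero, while that of every other $\Phi_i$ is at most $-10^5W$. Also $|B_i|\le2\cdot10^4W$ for all $i$, by \eqref{Bj}. Thus only $\Phi_j$ is active.

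Let $v_0,\dots,v_{2W}$ be the stations on the path with lengths from $(j-1)kW$ to $(j+1)kW$. The choice of $j$ gives $a_{j,v_0}=5$. Suppose that $z_{v_i}<5$ for some $i\ge1$, and take the first such $i$. Then $a_{j,v_{i-1}}\ge5$. All partial derivatives of $B_j$ are nonnegative, so for $l=(j-1)W+i$ we obtain from \eqref{gates}
\[
\langle\nabla\Phi_j,e^l\rangle\le z_{v_i}-8\le-3 .
\]
We can then take $d=e^l/\|e^l\|$. If instead $z_{v_i}\ge5$ for all $i\ge1$, the stations $v_{W+1},\dots,v_{2W}$ contribute $W\omega(c_v)$ to $B_j$, where $v=v_W$. As $c_v<3$, \eqref{gates} gives $\partial\Phi_j/\partial c_v\le W(c_v-\omega'(c_v))\le-W$. We conclude as in Case 2.
\end{proof}

\subsection{Reduction of the dimension}\label{sec:dim}

A vector in $\R^I$ is long enough to describe $A_1$ or $A_2$ completely, so we now pass to a much smaller space. Let $R=C_2N^2$, where the absolute constant $C_2$ is sufficiently large in terms of $C_1$. Put
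\begin{equation}\label{dim}
n=\lceil4R^8\ln|I|\rceil=O(N^9\ln Q).
\end{equation}
There is a matrix $U\in\R^{n\times I}$ with unit columns whose pairwise inner products are at most $R^{-4}$ in absolute value. Indeed, for independent uniform entries $\pm n^{-1/2}$, Hoeffding's inequality bounds the failure probability of each pair by $2|I|^{-2}$, and there are fewer than $|I|^2/2$ pairs. Consequently,
\begin{equation}\label{iso}
|\langle Ut,Ut'\rangle-\langle t,t'\rangle|\le\frac4{R^2},\qquad\big|\|Ut\|-\|t\|\big|\le\frac2R\qquad\text{if }\|t\|_1,\|t'\|_1\le2R .
\end{equation}
Define the compact convex sets
\[
K=\{t\in2\Omega:\|t\|_1\le R\},\qquad K_i=\{t\in\Omega\cap V_i:\|t\|_1\le R\},
\]
and their images $\Z=UK$, $\X=UK_1$ and $\Y=UK_2$. Put
\[
\Lambda=24C_1,\qquad M_0=84C_1k\sqrt W,\qquad\delta_0=\frac{\sqrt W}{32k}\ge\frac2R .
\]
With $\tilde\Phi(t)=\Phi(t)+C_1(\|t\|^2-\|Ut\|^2)$, let
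\begin{equation}\label{f}
f(x)=\min_{t\in K}\big\{\tilde\Phi(t)+\Lambda\|x-Ut\|^2\big\}-\Lambda\dist(x,\Z)^2 .
\end{equation}
Our hard problem, started at $x_0=y_0=0$, is
\begin{equation}\label{hard}
\min_{x\in\R^n,\;y\in\Y}\ f(x)+M_0\dist(x,\X)\qquad\text{s.t.}\qquad x-y=0 .
\end{equation}
The function $f$ is the same for all $A_1,A_2$, so it may be given to both agents. Only the convex sets $\X$ and $\Y$ are private.

\begin{lemma}[Regularity of $f$]\label{lem:f}
The function $f$ has a $4\Lambda$-Lipschitz gradient, and $\sup f-\inf f=O(JW)$. For every minimizer $t$ in \eqref{f},
\[
\nabla f(x)=2\Lambda(\Pi_\Z x-Ut),\qquad\|\Pi_\Z x-Ut\|\le\sqrt W/8 .
\]
In particular, $\|\nabla f\|\le6C_1\sqrt W$.
\end{lemma}

\begin{proof}
Let $f_0(x)$ be the minimum in \eqref{f}. The function $f_0-\Lambda\|\cdot\|^2$ is a minimum of affine functions, hence concave. The quadratic form $2C_1\|x\|^2+\Lambda\|x-w\|^2-C_1\|w\|^2$ is nonnegative, hence convex in $(x,w)$. By Lemma \ref{lem:reg} and partial minimization, $f_0+2C_1\|\cdot\|^2$ is convex. It follows that $f_0$ has a $2\Lambda$-Lipschitz gradient. The quadratic attached to a minimizer $t$ touches $f_0$ from above at $x$, so $\nabla f_0(x)=2\Lambda(x-Ut)$. The gradient of $\dist(\cdot,\Z)^2$ is $2(x-\Pi_\Z x)$, which is $2$-Lipschitz. This proves the smoothness claim and the formula for $\nabla f$.

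Write $\Pi_\Z x=Ut^\circ$ with $t^\circ\in K$, and let $a=\|U(t-t^\circ)\|$. We have $\|x-Ut\|^2\ge\dist(x,\Z)^2+a^2$. Comparing $t$ with $t^\circ$ in \eqref{f} gives
\[
\Lambda a^2\le\tilde\Phi(t^\circ)-\tilde\Phi(t)\le C_1\sqrt W(a+2/R)+8C_1/R^2 .
\]
Thus either $a\le2/R$ or $\Lambda a^2\le3C_1\sqrt W a$. In both cases $a\le\sqrt W/8$. Finally, $\min_K\tilde\Phi\le f\le\max_K\tilde\Phi$, and these two numbers differ by $O(JW)$.
\end{proof}

\begin{lemma}[KKT points reveal the path]\label{lem:reveal}
Let $(x,y)$ be a $(1/8,\delta_0)$-KKT point of \eqref{hard}, and let $t$ be any minimizer in \eqref{f}. Then $\pi_N$ is the only key $v$ of length $N$ with $c_v>1$.
\end{lemma}

\begin{proof}
Let $g=M_0\dist(\cdot,\X)$. Eliminating $\lambda$ from the KKT conditions gives $\nu_1\in\partial g(x)\subseteq N_\X(\Pi_\X x)$ and $\nu_2\in N_\Y(y)$ with
\begin{equation}\label{kkt}
\|\nabla f(x)+\nu_1+\nu_2\|\le1/4 .
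\end{equation}
Hence $\|\nu_1+\nu_2\|\le7C_1\sqrt W$ and $\|\nu_i\|\le2M_0$. Write $\Pi_\X x=Ut_1$, $y=Ut_2$ and $\Pi_\Z x=Ut^\circ$, with $t_i\in K_i$ and $t^\circ\in K$.

\emph{Step 1: these points are close to $V_*$.} Let $s=\dist(x,\X)$ and $t^*=\Pi_{V_*}t_2$. This projection acts separately on $r$ and $c$, so $t^*\in\Omega$. By \eqref{Vstar}, $\|t^*\|_1=O(N^{3/2})\le R$. Thus $y^*=Ut^*$ belongs to $\X\cap\Y$. By \eqref{iso} and Lemma \ref{lem:angle},
\[
\|t_1-t_2\|\le s+2\delta_0,\qquad\|t_2-t^*\|\le2k(s+2\delta_0),\qquad\|y-y^*\|\le3k(s+2\delta_0).
\]
Convexity of $g$ and the inequality $\langle\nu_2,y-y^*\rangle\ge0$ give
\[
M_0s\le\langle\nu_1,x-y^*\rangle\le M_0\delta_0+\langle\nu_1+\nu_2,y-y^*\rangle\le M_0\delta_0+\frac{M_0}4(s+2\delta_0).
\]
Therefore $s\le2\delta_0$ and $\|t_2-t^*\|\le\sqrt W/4$. Since $y\in\Z$, we also have $\|t^\circ-t_2\|\le2\delta_0$, and Lemma \ref{lem:f} gives $\|t-t^\circ\|\le\sqrt W/8+\delta_0$. So $t_1,t_2,t^\circ$ and $t$ are all within $\sqrt W/2$ of $t^*$.

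\emph{Step 2: testing with the descent direction.} By Lemma \ref{lem:descent}, it remains to show that $c_{\pi_N}>7$. Suppose not, and take $d$ from that lemma. Put $\theta=\sqrt{6N}/R$, so that $\|d\|_1\le\theta R$. For each of our four points $w$, define
\[
w^\pm=(1-\theta)(w\pm d).
\]
Then $\|w^\pm\|_1\le R$ and $w\pm d\in2\Omega$, so $w^\pm\in K$. By \eqref{adm}, we even have $t_i^+\in K_i$. The vector $w^\pm-w\mp d=-\theta(w\pm d)$ and its image under $U$ have norm at most some $\eta=O(\theta J\sqrt W)$.

Testing the normals $\nu_i$ against $Ut_i^+$, and the normal $x-\Pi_\Z x$ against $U(t^\circ)^-$, we obtain
\[
\langle\nu_i,Ud\rangle\le2M_0\eta,\qquad\langle\Pi_\Z x-x,Ud\rangle\le\delta_0\eta .
\]
The point $t$ is interior to $2\Omega$. Its optimality in the feasible direction $e=t^+-t$ and \eqref{iso} give
\[
2\Lambda\langle x-Ut,Ue\rangle\le\Phi'(t;e)+8C_1/R^2\le-1+C_1\sqrt W\eta+8C_1/R^2 .
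\]
As $\|x-Ut\|\le\sqrt W$, replacing $Ue$ by $Ud$ costs at most $2\Lambda\sqrt W\eta$. Combining these bounds with the formula for $\nabla f$ yields
\[
\langle\nabla f(x)+\nu_1+\nu_2,Ud\rangle\le-1+O(M_0\eta+R^{-2})=-1+O(N^{3/2}/R)\le-\frac34,
\]
if $C_2$ is large enough. Since $\|Ud\|\le2$, this contradicts \eqref{kkt}.
\end{proof}

\section{Complexity analysis for splitting methods}\label{sec:main}

We first derive the lower bound, then the matching upper bound, and finally treat a smooth second block.

\subsection{Lower bound}

The following lemma is the pointer chasing argument of Nisan and Wigderson \cite{NW}, adapted to trees. We include its proof for completeness.

\begin{lemma}[Cost of finding the path]\label{lem:pointer}
Let $Q=(4NS)^6$. A splitting method that solves \eqref{hard} for all $A_1,A_2$, with tolerances $(1/8,\delta_0)$, uses at least $N-1$ rounds.
\end{lemma}

\begin{proof}
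Suppose that $N-2$ rounds suffice. Draw $A_1,A_2$ independently and uniformly, and fix a seed for which the success probability is at least $1/2$. Let $s_i$ be the $i$th letter of the path. Add one round, in which agent 1 announces the guess of $s_N$ provided by Lemma \ref{lem:reveal}.

Let $E_i$ consist of the messages of the first $i$ rounds and the letters $s_1,\dots,s_i$. Fixing $E_i$ imposes one condition on $A_1$ and a separate condition on $A_2$, so these maps are independent given $E_i$. Let $\tau_i$ be the expected total variation distance between the uniform law and the law of $s_{i+1}$ given $E_i$. Then $\tau_0=0$. We claim that, for $1\le i\le N-1$,
\begin{equation}\label{tv}
\tau_i\le\tau_{i-1}+\sqrt{N(S+\ln Q)/Q}.
\end{equation}

Say that $s_i$ is assigned by $A_2$ and $s_{i+1}$ by $A_1$; the other case is symmetric. Let $E'$ consist of $E_{i-1}$ and the $i$th message of agent 1. Given $E'$, the maps are independent and $A_2$ has the same law as given $E_{i-1}$. The rest of $E_i$ is a function of $A_2$ and $E'$. Let $\xi(s)\in[0,1]$ be the distance from uniform of the law of $A_1(\pi_{i-1}s)$ given $E'$. It follows that
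\[
\tau_i=\mathbb E\,\xi(s_i)\le\tau_{i-1}+\mathbb E\,\frac1Q\sum_{s=1}^Q\xi(s).
\]
Relative entropy with respect to a product law is superadditive. Together with Pinsker's inequality, this bounds $2\,\mathbb E\sum_s\xi(s)^2$ by the mutual information of $A_1$ and $E'$. That information is at most the entropy of $E'$, which is at most $2N(S+\ln Q)$. The Cauchy--Schwarz inequality now gives \eqref{tv}.

Since $S+\ln Q\le2\sqrt Q$, we obtain $\tau_{N-1}\le1/\sqrt{32}$. The guess is part of $E_{N-1}$, so it is correct with probability at most $1/Q+\tau_{N-1}<1/2$. This is a contradiction.
\end{proof}

\begin{lemma}[Rescaling]\label{lem:scale}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $S\ge1$, and let $L',M',\Delta',\epsilon',\delta'>0$ satisfy
\begin{equation}\label{cond}
L'\delta'\le c_0M',\qquad M'\delta'\le c_0\Delta',\qquad\Delta'\epsilon'^2\le c_0L'M'^2\delta'^2 .
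\end{equation}
Put $T'=\sqrt{L'M'/\delta'}\,\Delta'/\epsilon'^2$. Then there is a family of problems \eqref{P}, of dimension $O(T'^9\ln(T'S))$, such that:
\begin{enumerate}
\item[(i)] $F(x)=x$, $G=-\mathrm{Id}$, $h=0$, the set $\Y$ is compact and convex, and $x_0=y_0=0\in\Y$;
\item[(ii)] $g$ is convex, nonnegative and $M'/2$-Lipschitz, with $g(0)=0$;
\item[(iii)] $f(0)=0$, $|f|\le\Delta'$, $\|\nabla f\|\le M'/2$, and $\nabla f$ is $L'$-Lipschitz;
\item[(iv)] a splitting method that solves them all with tolerances $(\epsilon',\delta')$ uses at least $c_0T'$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract $f(0)$ from $f$. By Lemma \ref{lem:f}, problem \eqref{hard} then satisfies (i)--(iii) with $(C,Ck\sqrt W,CJW)$ in place of $(L',M',\Delta')$, for an absolute constant $C$. Multiply lengths by $\alpha=8C\epsilon'/L'$ and objective values by $8\epsilon'\alpha$. Properties (i)--(iii) hold, and Lemma \ref{lem:pointer} applies, provided that
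\[
k\sqrt W\le\bar M:=\frac{M'}{8C\epsilon'},\qquad
JW\le\bar\Delta:=\frac{L'\Delta'}{64C^2\epsilon'^2},\qquad
\frac{\sqrt W}k\ge\bar\delta:=\frac{4L'\delta'}{C\epsilon'} .
\]
These inequalities hold if $W=\lfloor\bar M\bar\delta\rfloor$, $J=\lfloor\bar\Delta/W\rfloor$, and $k$ is the largest even integer not exceeding $\sqrt W/\bar\delta$. Conditions \eqref{cond} give
\[
\bar M\bar\delta\ge\frac1{2C^2c_0^2},\qquad
\frac{\bar M}{\bar\delta}=\frac{M'}{32L'\delta'}\ge\frac1{32c_0},\qquad
\frac{\bar\Delta}{\bar M\bar\delta}\ge\frac1{32c_0},\qquad
\frac{\bar\Delta}{(\bar M\bar\delta)^2}\le\frac{C^2c_0}{16}.
\]
For small $c_0$ we thus have $k\ge2$ and $1\le J\le W$. Moreover, $N-1=kJW-1$ is within an absolute factor of $T'$, and this factor does not depend on $c_0$. Lemma \ref{lem:pointer} and \eqref{dim} complete the proof.
\end{proof}

We can now state the main result.

\begin{theorem}[Lower bound for all splitting methods]\label{thm:lower}
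There is an absolute constant $c_*\in(0,1)$ with the following property. Let $\rho,L,T$ be given by \eqref{T}, and suppose that
\begin{equation}\label{regime}
\Delta\epsilon^2\le c_*L\rho^2\delta^4 .
\end{equation}
For every message length $S$ there is a dimension $n=m=p=O(T^9\ln(TS))$ in which every splitting method that solves all problems of $\mathcal P$ uses at least $c_*T$ rounds.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:scale} with
\[
L'=c_0^2L/6,\qquad M'=c_0\rho\delta/3,\qquad\Delta'=\Delta/3,\qquad\epsilon'=2\epsilon,\qquad\delta'=\delta .
\]
The first two conditions in \eqref{cond} follow from $L\le\rho$ and $\rho\delta^2\le\Delta$. The third follows from \eqref{regime} for small $c_*$. Together they imply $M'>2\epsilon$. The number $T'$ is an absolute multiple of $T$. If $L_f\ge L/2$, the family belongs to $\mathcal P$ and we are done.

Otherwise $\rho\delta L_F\ge L/2$, and we move the nonconvexity into the constraints. Add a scalar $s$ to the first block and a scalar $s'$ to the second, and consider
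\[
\min_{x,\,s,\ y\in\Y,\ s'\ge-\Delta'/M'-2\delta}\ g(x)+2M'|s|+M's'
\qquad\text{s.t.}\qquad x=y,\quad s+f(x)/M'=s' .
\]
The Jacobian of the map $(x,s)\mapsto(x,s+f(x)/M')$ is within $1/2$ of the identity, and its Lipschitz constant is at most $L'/M'\le L_F$. The objective of the first block is convex and $3M'$-Lipschitz, with $3M'\le M$. The initial gap at the origin is $\Delta'+2M'\delta\le\Delta$. So this problem belongs to $\mathcal P$.

Take an $(\epsilon,\delta)$-KKT point, and let $\mu$ be the multiplier of the last equation. Stationarity in $s'$ gives $\mu\le M'+\epsilon$. If $s<0$, stationarity in $s$ would give $\mu\ge2M'-\epsilon$, which is impossible. Hence $s\ge0$ and $s'\ge-\Delta'/M'-\delta$. The bound on $s'$ is therefore inactive, and $|\mu-M'|\le\epsilon$. It follows that $\|(\mu/M')\nabla f(x)-\nabla f(x)\|\le\epsilon/2$. Thus $(x,y)$ is a $(2\epsilon,\delta)$-KKT point of the problem from Lemma \ref{lem:scale}, and the bound on the number of rounds carries over.
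\end{proof}

The dimension grows only logarithmically with $S$. Hence, for any fixed exponent $a$, the theorem applies to messages of $n^a$ bits.

\subsection{Matching upper bound}

For general data, an averaged quadratic penalty method attains the bound. Under Assumption \ref{A3}, we use an accelerated proximal point scheme of the kind studied in \cite{KMM,LMX}.

\begin{algorithm}[h]
\caption{Averaged quadratic penalty method}\label{alg}
\begin{algorithmic}[1]
\State $w\gets F(x_0)$
\Repeat
\State agent 1 computes $x\in\arg\min_x\ f(x)+g(x)+4\rho\|F(x)-w\|^2$
\State agent 2 computes $y\in\arg\min_{y\in\Y}\ h(y)+4\rho\|Gy+w\|^2$
\State they exchange $\lambda=8\rho(F(x)-w)$ and $\lambda'=8\rho(Gy+w)$
\State $w\gets w+(\lambda-\lambda')/(16\rho)$
\Until{$\|\lambda-\lambda'\|\le\epsilon/2$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that $\epsilon\le\rho\delta$ and $\epsilon^2\le L\Delta$, both of which follow from \eqref{regime}. Then a deterministic splitting method solves all problems of $\mathcal P$ in
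\[
O\big(T+\sqrt{\rho/L}\,\ln(\rho/L)\big)
\]
rounds, with messages of $m\cdot\mathrm{poly}(T,\ln m)$ bits.
\end{theorem}

\begin{proof}
We first assume that messages are exact.

\emph{Case 1: $L=\rho$.} Use Algorithm \ref{alg}, whose subproblems have solutions by Assumption \ref{A1}. Let $E(w)$ be the sum of their optimal values, minus $\inf(f+g)+\inf_\Y h$. Then $E\ge0$, and initially $E\le\Delta$. The update of $w$ minimizes the two penalty terms for fixed $(x,y)$, so it lowers $E$ by at least $\|\lambda-\lambda'\|^2/(32\rho)$. The method therefore stops within $128\rho\Delta/\epsilon^2+1$ rounds.

At termination, the optimality conditions of the subproblems give both stationarity conditions with multiplier $\lambda$, because $\|G\|\le1$. If $\rho=\Delta/\delta^2$, feasibility follows from $2\rho\|F(x)+Gy\|^2\le\Delta$. If $\rho=M/\delta$, Assumption \ref{A2} gives $\|\lambda\|\le2M$. Then $\|F(x)+Gy\|=\|\lambda+\lambda'\|/(8\rho)\le5\delta/8$.

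\emph{Case 2: $L<\rho$.} Now Assumption \ref{A3} holds. Let $H(w)=4\rho\|w\|^2$ for $\|w\|\le\delta$ and $H(w)=8\rho\delta\|w\|-4\rho\delta^2$ otherwise. For $u=(x,y)$, put
\[
\varphi(u)=f(x)+H(F(x)+Gy),\qquad P(u)=\varphi(u)+g(x)+h(y),
\]
with $P(u)=\infty$ if $y\notin\Y$. As $H$ is convex and $8\rho\delta$-Lipschitz, $\varphi+4L\|\cdot\|^2$ is convex. Also, $\nabla\varphi$ is $O(\rho)$-Lipschitz.

Start from $u_0=(x_0,y_0)$. The function $\Psi_i=P+8L\|\cdot-u_i\|^2$ is $8L$-strongly convex. The accelerated proximal gradient method \cite{Nes} halves its optimality gap in $O(\sqrt{\rho/L})$ steps, each of which takes $O(1)$ rounds. Let $u_{i+1}$ result from one such run started at $u_i$. With $\beta_i=P(u_i)-\min\Psi_i$, we have $P(u_{i+1})\le P(u_i)-\beta_i/2$.

Within $O(L\Delta/\epsilon^2)$ runs, the agents observe a decrease of at most $\epsilon^2/(512L)$. For this $i$, the minimizer $\hat u$ of $\Psi_i$ satisfies $16L\|\hat u-u_i\|\le8\sqrt{L\beta_i}\le\epsilon/2$. Another $O(\sqrt{\rho/L}\ln(2\rho/L))$ steps bring the iterate within a small multiple of $\epsilon/\rho$ of $\hat u$. One proximal gradient step then gives $u$ with $P(u)\le P(u_0)$ and $\dist(0,\partial P(u))\le3\epsilon/4$.

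The stationarity conditions hold with $\lambda=\nabla H(F(x)+Gy)$. If $\|F(x)+Gy\|>\delta$, then $H(F(x)+Gy)>4\rho\delta^2$ and $\|\lambda\|=8\rho\delta$. When $\rho=\Delta/\delta^2$, this contradicts $P(u)\le P(u_0)$. When $\rho=M/\delta$, it contradicts $\|\lambda\|\le2(M+\epsilon)\le4M$.

\emph{Rounding.} The agents transmit only constraint values and objective values, measured from their initial values. In units of $\epsilon/\rho$ and $\epsilon^2/\rho$, respectively, these have size $\mathrm{poly}(T)$. In Case 1, both agents update $w$ from the rounded messages, and errors of norm $\epsilon/20$ in $\lambda,\lambda'$ change only the constant in the decrease of $E$. In Case 2, each run is a recursion of $\mathrm{poly}(T)$ steps, each with Lipschitz constant $\mathrm{poly}(T)$. So $\mathrm{poly}(T,\ln m)$ bits per number keep all errors within the slack in the inequalities above.
\end{proof}

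Let $\delta=\epsilon\to0$, with the constants of the class fixed. The logarithmic term in Theorem \ref{thm:upper} is then negligible. Condition \eqref{regime} holds for all small $\epsilon$, unless Assumptions \ref{A2} and \ref{A3} are both imposed. In that case it reads $\Delta\le c_*(L_f+ML_F)M^2$, and it can be met by passing to the subclass with a smaller constant $\Delta$. This proves every entry of Table \ref{tab}.

\subsection{A smooth second block}

We end with the setting in which nonconvex ADMM is usually analyzed.

\begin{corollary}\label{cor:smooth}
There is an absolute constant $c_1>0$ with the following property. Let $0<L_f\le L_h$, $L_h\delta^2\le\Delta$ and $\epsilon^2\le c_1L_f\Delta$. Consider the problems satisfying Assumptions \ref{A1} and \ref{A3} with $F(x)=x$, $G=-\mathrm{Id}$, $\Y=\R^p$ and $\nabla h$ Lipschitz with constant $L_h$. For every $S$ there is a dimension, logarithmic in $S$ and polynomial in $L_h\Delta/\epsilon^2$, in which a splitting method needs at least $c_1\sqrt{L_fL_h}\,\Delta/\epsilon^2$ rounds to solve them all.
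\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:scale} with
\[
\delta'=2\sqrt{\Delta/L_h},\qquad M'=c_0\Delta/\delta',\qquad L'=c_0^2L_f/4,\qquad\Delta'=\Delta,\qquad\epsilon'=\epsilon .
\]
Conditions \eqref{cond} hold for small $c_1$. Denote the constraint set of that lemma by $\Y'$, and replace it by the smooth convex term $h=\frac{L_h}2\dist(\cdot,\Y')^2$. At an $(\epsilon,\delta)$-KKT point of the new problem, $\|\nabla h(y)\|\le M'+2\epsilon\le\sqrt{L_h\Delta}$. Hence $\dist(y,\Y')\le\delta'/2$. Since $\nabla h(y)\in N_{\Y'}(\Pi_{\Y'}y)$ and $\delta\le\delta'/2$, the pair $(x,\Pi_{\Y'}y)$ is an $(\epsilon,\delta')$-KKT point of the original problem. Agent 2 can compute the projection without communication, so Lemma \ref{lem:scale}(iv) applies.
\end{proof}

\section{Conclusions}

We determined the number of rounds that splitting methods need for problem \eqref{P} when the work inside each block is unrestricted. Stronger subproblems, including the Gauss--Newton model of iL-ADMM, can improve constants and practical behavior, but they cannot improve the exponents in Table \ref{tab}. In particular, no splitting method has a uniform $O(\epsilon^{-2})$ rate once the second block may be constrained to an arbitrary convex set, even if the constraints are linear and the first block is regular.

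The hard problems have large, though polynomial, dimension, and their convex sets have exponentially long descriptions. It remains open whether the same bounds hold for the number of Jacobian-vector products when $g$ and $\Y$ are fixed, simple and known to the method.

\end{document}
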